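# The Exact Tail Bound for Gaussian Quadratic Chaos of Given Rank and Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest tail probability of a centered Gaussian quadratic form whose symmetric matrix has rank at most $n$ and operator norm at most one. For every $n$ and every tail parameter $t>0$, it is the largest of the numbers $\Pr(\chi^2_n>n+t)$ and $\Pr(\chi_k^2<k-t)$, $1\le k\le n$. Thus nothing is ever gained from eigenvalues of mixed signs or of intermediate size. The extremal matrix goes through three phases. It is the negative of an orthogonal projection for $t<\frac23$, it is $-I_n$ from $\frac23$ up to a critical value $t_n$, and it is $I_n$ beyond $t_n$. The jump occurs just below one standard deviation of $\chi^2_n$: we show that $2n-\frac83\le t_n^2\le 2n$ for $n\ge2$. Among positive-semidefinite matrices, $I_n$ is extremal for all $t>0$, which answers a question of Moshksar. The proofs rest on a first-order differential equation for the sensitivity of the tail to an added eigenvalue. An application to covariance testing is included.

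## I. Introduction

### A. Summary of prior art

Let $\underline{\boldsymbol\xi}$ be a standard Gaussian vector, let $A$ be a real symmetric matrix, and put
$$\boldsymbol\Delta=\underline{\boldsymbol\xi}^{\mathsf T}A\underline{\boldsymbol\xi}-\mathrm{tr}(A).$$
The Hanson–Wright inequality [1] controls the tail of $\boldsymbol\Delta$ through the Hilbert–Schmidt norm $\|A\|_2$ and the operator norm $\|A\|$. For positive-semidefinite $A$, Laurent and Massart [2] gave the explicit form
$$\Pr\big(\boldsymbol\Delta>2\|A\|_2\sqrt u+2\|A\|u\big)\le e^{-u}.\tag{1}$$
Skórski [3] recently proved (1) for all symmetric matrices and all independent centered inputs with unit variance and unit sub-Gaussian variance proxy.

Suppose that we know only that the rank $r(A)$ is at most $n$ and that $\|A\|\le1$. For this situation, Moshksar [4] derived the $m_\infty$ bound
$$\Pr(\boldsymbol\Delta>t)\le\Big(1+\frac tn\Big)^{n/2}e^{-t/2}.\tag{2}$$
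For positive-definite $A$, he also derived the weak $\chi^2$ bound $1-F_n(1+t)$, where $F_n$ is the CDF of $\chi^2_n$. He showed that neither bound dominates the other for even $n\ge8$, and he asked for the exact supremum of the tail over positive-definite matrices.

We drop the positivity assumption and ask a further question: *which signs and sizes of the eigenvalues make a deviation most likely?* That is, we seek
$$S_n(t)=\sup\big\{\Pr(\boldsymbol\Delta>t):\ A=A^{\mathsf T},\ r(A)\le n,\ \|A\|\le1\big\},\qquad t>0.$$
The exponential Markov inequality cannot answer this, because (2) is already the Chernoff bound for $A=I_n$.

Exact results exist under other constraints. Nonnegative forms of fixed trace were studied by Bock et al. [5], Bakirov [6], Székely and Bakirov [7], and Roosta-Khorasani and Székely [8]. The closest work on indefinite forms is due to Hallman [9]. He fixes $\|A\|_2$, bounds $\|A\|$, and identifies the extremal matrix beyond a threshold for which an explicit upper bound is conjectured. We borrow two ideas from this literature. Derivatives with respect to an eigenvalue are expressed by adding an exponential variable, as in [5]–[8], and spectra are deformed at constant variance, as in [9]. We have not found the problem of computing $S_n(t)$ in earlier work.

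### B. Contributions and main results

There are three main results. A general operator norm is handled by replacing $t$ with $t/\|A\|$.

1) We first answer the question in [4].

**Proposition 1.** *If $A$ is an $n\times n$ positive-semidefinite matrix with $\|A\|\le1$ and $t>0$, then*
$$\Pr(\boldsymbol\Delta>t)\le1-F_n(n+t),$$
*with equality if and only if $A=I_n$.*

*Proof.* See Section V. ∎

2) Our central result solves the symmetric problem for all $n$ and $t$.

**Proposition 2.** *For every $n\ge1$ and $t>0$,*
$$S_n(t)=\max\Big\{1-F_n(n+t),\ \max_{1\le k\le n}F_k(k-t)\Big\}.\tag{3}$$

*Proof.* See Section VI. ∎

The terms in (3) are attained by $I_n$ and by the negatives of orthogonal projections of rank $k$. The main difficulty is to exclude matrices whose eigenvalues are $\pm1$ with both signs present. For a given rank, all of them produce the same mean and the same even cumulants.

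3) We locate the phase transitions in (3).

**Proposition 3.** *The equation $F_n(n-t)=1-F_n(n+t)$ has a unique positive solution $t_n$. It exceeds $\frac23$, and*
$$S_n(t)=\begin{cases}\max_{1\le k\le n}F_k(k-t)&0<t<\frac23,\\ F_n(n-t)&\frac23\le t\le t_n,\\ 1-F_n(n+t)&t\ge t_n.\end{cases}\tag{4}$$
*For $n\ge2$,*
$$2n-\tfrac83\le t_n^2\le2n.\tag{5}$$
*For each fixed $t<\frac23$, the sequence $S_n(t)$ is eventually constant, and $-I_n$ is not extremal for large $n$.*

*Proof.* See Section VII. ∎

### C. Notation

Boldface letters are random. We write $\boldsymbol g_\nu$ for a gamma variable of shape $\nu$ and scale one. Gamma variables appearing in the same sum are independent. Put
$$P_\pm(a,x)=\Pr\big(\pm(\boldsymbol g_a-a)>x\big),$$
so that $1-F_k(k+t)=P_+(\frac k2,\frac t2)$ and $F_k(k-t)=P_-(\frac k2,\frac t2)$. Pinelis [10] proved that
$$P_+(a,x)\text{ is increasing in }a\text{ if }x\ge0,\qquad P_-(a,x)\text{ is non-decreasing in }a\text{ if }x\ge\tfrac13.\tag{6}$$
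A function has *pattern* $(+,-)$ on an interval if it is positive to the left of some point and negative to the right of it. Other patterns are defined likewise.

## II. Analysis of the Results in Subsection I-B

Since $S_n(t)$ is attained, no bound based on the rank and the operator norm can improve on (3). In particular, for every symmetric $A\ne0$ of rank at most $n$,
$$\Pr(\boldsymbol\Delta>t)\le\Pr\big(\|A\|(\chi_n^2-n)>t\big)\qquad\text{whenever }t\ge\sqrt{2n}\,\|A\|.$$
By (5), the factor $\sqrt{2n}$ is within $O(n^{-1/2})$ of the smallest possible one.

**Example.** Let $n=10$ and $t=20$. Inequality (1) with $\|A\|_2^2\le n$ gives $0.0219$, the weak $\chi^2$ bound gives $0.0211$, and the $m_\infty$ bound gives $0.0110$. The exact worst case is $S_{10}(20)\approx0.000857$. ⋄

**Example.** Let $n=4$ and $t=\frac12$. The values of $F_k(k-t)$ for $k=1,2,3,4$ are approximately $0.5205$, $0.5276$, $0.5247$ and $0.5221$. Hence $\mathrm{diag}(-1,-1,0,0)$ is extremal, and intermediate ranks are needed in (3). ⋄

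## III. Application

Following [4], consider testing covariance $C_0$ against $C_1$ for a zero-mean Gaussian vector. The test rejects $C_0$ when the log-likelihood ratio exceeds $\gamma$. Its Type I error is $\Pr(\boldsymbol\Delta>c_0+2\gamma)$, where
$$A=I-C_0^{1/2}C_1^{-1}C_0^{1/2},\qquad c_0=-\ln\det(C_1^{-1}C_0)-\mathrm{tr}(A).$$
Let $n=r(A)$. Section VII shows that $1-F_n(n+t_n)>0.14$ for all $n$. Therefore, for every $\alpha\le0.14$, the threshold
$$\gamma=\tfrac12\|A\|\big(F_n^{-1}(1-\alpha)-n\big)-\tfrac12c_0$$
guarantees level $\alpha$. For $n=30$ and $\alpha=0.01$, the coefficient of $\frac12\|A\|$ is $20.89$, compared with $30.01$ from the $m_\infty$ bound. No smaller coefficient is valid, because equality holds when $C_1=2C_0$.

## IV. A Differential Equation for the Sensitivity of the Tail

Fix $x>0$, distinct nonzero *scales* $\lambda_1,\dots,\lambda_J$ and real *shapes* $\nu_1,\dots,\nu_J>0$. Define
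$$\boldsymbol Q=\sum_j\lambda_j\boldsymbol g_{\nu_j},\quad a=\sum_j\nu_j,\quad v_j=\nu_j\lambda_j^2,\quad y=x+\mathbb E[\boldsymbol Q],\quad T=\Pr(\boldsymbol Q>y).$$
If the $\lambda_j$ are the nonzero eigenvalues of $A$, with multiplicities $2\nu_j$, and $x=\frac t2$, then $T=\Pr(\boldsymbol\Delta>t)$.

The $k$th derivative of the characteristic function of $\boldsymbol Q$ is $O(|\omega|^{-a-k})$. Hence its PDF $\varphi$ is smooth away from the origin, and it is continuous everywhere if $a>1$. We call the configuration *regular* if $0<T<1$ and either $y\ne0$ or $a>1$. In this case, put
$$f=\varphi(y)>0,\qquad h(\lambda)=\mathbb E[\varphi(y-\lambda\boldsymbol g_1)],\qquad\rho(\lambda)=\frac{h(\lambda)-f}{\lambda},\qquad\rho_j=\rho(\lambda_j).$$
Thus $h(\lambda)$ is the PDF of $\boldsymbol Q+\lambda\boldsymbol g_1$ at $y$. It is smooth for $\lambda\neq0$ and tends to $f$ as $\lambda\to0$. If $y\ne0$, then $\rho$ is also smooth at zero, with $\rho(0)=-\varphi'(y)$ and $\rho'(0)=\varphi''(y)$. For a function $w$ of $\lambda$, let
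$$\mathcal Lw=(\lambda^2w)'+\Big(\sum_j\frac{v_j}{\lambda-\lambda_j}-x\Big)w.$$

**Lemma 1.** *At a regular configuration, with $x$ held fixed,*
$$\frac{\partial T}{\partial\lambda_j}=\nu_j\lambda_j\rho_j,\qquad\frac{\partial T}{\partial\nu_j}=\int_0^{\lambda_j}\lambda\rho(\lambda)\,d\lambda.\tag{7}$$
*Moreover,*
$$\sum_jv_j\rho_j=xf,\qquad\mathcal L\rho=R(\lambda):=\sum_j\frac{v_j\rho_j}{\lambda-\lambda_j}-f.\tag{8}$$

*Proof.* Let $\ln M(s)=-\sum_j\nu_j(\lambda_js+\ln(1-\lambda_js))$. As functions of $x$, the quantities $T$ and $h(\lambda)$ have the two-sided Laplace transforms $M(s)/s$ and $M(s)/(1-\lambda s)$. Differentiating the first transform and inverting gives (7).

The size-bias identity $\mathbb E[\boldsymbol g_\nu\psi(\boldsymbol g_\nu)]=\nu\,\mathbb E[\psi(\boldsymbol g_{\nu+1})]$ gives $yf=\sum_j\nu_j\lambda_jh(\lambda_j)$. This is the first part of (8).

By partial fractions, adding two exponential variables of scales $\lambda$ and $\mu$ to $\boldsymbol Q$ produces the PDF $\frac{\lambda h(\lambda)-\mu h(\mu)}{\lambda-\mu}$ at $y$, read as $(\lambda h)'$ if $\mu=\lambda$. Apply the size-bias identity to $\boldsymbol Q+\lambda\boldsymbol g_1$ and subtract $\mathbb E[\boldsymbol Q]h(\lambda)$. We obtain
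$$xh=\lambda(\lambda h)'+\sum_jv_j\frac{h(\lambda)-h(\lambda_j)}{\lambda-\lambda_j}.$$
Now substitute $h=f+\lambda\rho$, use the first part of (8), and divide by $\lambda$. ∎

The operator $\mathcal L$ has the integrating factor
$$m(\lambda)=e^{y/\lambda}|\lambda|^{-a}\prod_j|\lambda-\lambda_j|^{\nu_j},\qquad(\lambda^2mw)'=m\,\mathcal Lw.\tag{9}$$
The scales and the origin cut the line into open intervals. We call a bounded one a *cell* if $m$ tends to zero at both of its ends. The cells are the intervals between consecutive scales of equal sign, together with the interval between $0$ and the nearest scale of sign opposite to $y$, if $y\ne0$ and such a scale exists. Integrating (9) from an endpoint gives the following.

**Lemma 2.** *Let $w$ be smooth for $\lambda\ne0$, with $\lambda^2w$ bounded near zero.*

*(i) On a cell, $\int m\,\mathcal Lw\,d\lambda=0$.*

*(ii) If $\mathcal Lw$ has pattern $(+,-)$ on a cell, then $w>0$ there.*

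*(iii) On any of the above intervals, $w>0$ if the left end is a scale and $\mathcal Lw>0$, or if the right end is a scale and $\mathcal Lw<0$.*

## V. Proof of Proposition 1

The tail is jointly continuous in $x>0$ and the vector of eigenvalues. It therefore attains its maximum over $[-1,1]^n$ and over $[0,1]^n$, and both maxima are continuous in $x$.

**Lemma 3.** *A maximizer over either cube is regular. It has either a single scale, equal to $1$ or $-1$, or exactly two scales, $-1$ and $\theta$. In the second case, if $\theta<1$ and $x\ne1$, then $y\ne0$.*

*Proof.* Clearly $0<T<1$ at a maximizer. Regularity can then fail only if the rank is two, the eigenvalues have opposite signs, and $y=0$. Near such a point, $f\to\infty$ while $h(\lambda_j)$ stays bounded. By (7), lowering the positive eigenvalue would increase $T$. So the maximizer is regular.

By (7), $\rho_j=0$ if $|\lambda_j|<1$, and $\rho_j\ge0$ if $|\lambda_j|=1$. Hence
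$$R(\lambda)=\frac{c_+}{\lambda-1}+\frac{c_-}{\lambda+1}-f,\qquad c_\pm\ge0,\quad c_++c_-=xf>0,$$
where $c_\pm=0$ unless $\pm1$ is a scale. So some scale equals $\pm1$, and $R$ is strictly decreasing on $(-1,1)$.

By Lemma 2(i), every cell contains a zero of $R$. If $y\ne0$, there are $J-1$ cells. If $y=0$, there are $J-2$ cells, but $R$ also vanishes at the origin. To see this, let $\hat\varphi$ be the characteristic function of $\boldsymbol Q$. Since $a>1$,
$$0=\frac1{2\pi}\int(\omega\hat\varphi(\omega))'\,d\omega=f+\sum_j\nu_j(h(\lambda_j)-f)=-R(0).$$
In both cases $R$ has at least $J-1$ zeros in $(-1,1)$, so $J\le2$. If $J=2$, the existence of a zero forces $c_->0$. Finally, if $\theta<1$, then $R(0)=f(x-1)$, so $y=0$ implies $x=1$. ∎

Over $[0,1]^n$, Lemma 3 leaves only orthogonal projections. By (6), the identity is strictly the best of them. This proves Proposition 1.

## VI. Proof of Proposition 2

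By continuity, we may assume $x\neq1$. By Lemma 3 and (6), it suffices to treat a maximizer with scales $\theta$ and $-1$, of shapes $p$ and $q$ respectively, and to prove
$$T\le\max\{P_+(a,x),P_-(a,x)\},\qquad a=p+q\le\tfrac n2.\tag{10}$$

### A. The case $\theta<1$

Here $y=x+p\theta-q\ne0$. For any real shapes, there is exactly one cell. It is $(-1,\theta)$ if $\theta<0$, it is $(-1,0)$ if $\theta>0$ and $y>0$, and it is $(0,\theta)$ if $\theta>0$ and $y<0$.

Let $\boldsymbol\Lambda$ have a PDF proportional to $m(\lambda)/(1+\lambda)$ on this cell. Eliminating $\rho(-1)$ from (8) gives
$$(1+\lambda)R(\lambda)=f(x-1-\lambda)-\frac{p\theta^2(1+\theta)\rho(\theta)}{\theta-\lambda}.$$
By Lemma 2(i),
$$\operatorname{sign}\rho(\theta)=\operatorname{sign}\big(x-1-\mathbb E[\boldsymbol\Lambda]\big).\tag{11}$$
Differentiating $\ln m$ in $\theta$ gives
$$\partial_\theta\mathbb E[\boldsymbol\Lambda]=p\operatorname{Cov}\Big(\boldsymbol\Lambda,\ \frac1{\boldsymbol\Lambda}+\frac1{\theta-\boldsymbol\Lambda}\Big).\tag{12}$$
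By (7) and (11), a local maximum in $\theta$ requires $\mathbb E[\boldsymbol\Lambda]=x-1$ and $\theta\,\partial_\theta\mathbb E[\boldsymbol\Lambda]\ge0$. The function $\frac1\lambda+\frac1{\theta-\lambda}$ is strictly increasing on the first type of cell and strictly decreasing on the second. Both types are therefore impossible, and only $\theta>0$, $y<0$ remains.

**Lemma 4.** *Let $p,q>0$ be real, $0<\theta<1$ and $y<0$. If $T$ has a local maximum in $\theta$, then $x>1$, and the derivative of $T$ in $p$ at fixed $a$ is negative.*

*Proof.* By (7), the derivative is $\int_{-1}^\theta\lambda\rho\,d\lambda$. We divide $\rho$ by $f$ and put
$$\varepsilon=x-1=\mathbb E[\boldsymbol\Lambda]\in(0,\theta),\qquad z=-y=q-x-p\theta,\qquad b(\lambda)=x+\frac{p\theta(1+\theta)}{\theta-\lambda}.$$
Since $\rho(\theta)=0$, we have
$$(1+\lambda)\mathcal Lw=(1+\lambda)(\lambda^2w)'+(z-\lambda b)w,\qquad(1+\lambda)\mathcal L\rho=\varepsilon-\lambda.\tag{13}$$
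Thus $\rho(0)=\varepsilon/z$ and $\rho(-1)=x/q$. Also, $\rho>0$ on $(0,\theta)$ by Lemma 2(ii).

*Step 1: $\rho<\rho(0)$ on $(0,\theta)$.* Lemma 2(i) with $w=1/\lambda$ gives
$$z\,\mathbb E[\boldsymbol\Lambda^{-1}]=p\theta(1+\theta)\,\mathbb E[(\theta-\boldsymbol\Lambda)^{-1}].$$
Nonnegativity of (12) means $(\theta-\varepsilon)\mathbb E[(\theta-\boldsymbol\Lambda)^{-1}]\ge\varepsilon\,\mathbb E[\boldsymbol\Lambda^{-1}]$. Together, these imply $p(1+\theta)\rho(0)<1$. Now
$$(1+\lambda)\mathcal L\big(\rho-\rho(0)\big)=\lambda\big[\rho(0)(b(\lambda)-2-2\lambda)-1\big].$$
The bracket is convex, is negative at $0$ because $x<2$, and tends to $+\infty$ at $\theta$. It has pattern $(-,+)$ on $(0,\theta)$, and Lemma 2(ii) applies to $\rho(0)-\rho$.

*Step 2: $\rho>r:=\min\{\rho(0),\rho(-1)\}$ on $(-1,0)$.* The function $B=(\theta-\lambda)(1+\lambda)\mathcal L(\rho-r)$ is a cubic with leading coefficient $2r>0$. It satisfies
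$$B(-1)=(1+\theta)(x-rq)\ge0,\qquad B(0)=\theta(\varepsilon-rz)\ge0,\qquad B(\theta)>0.$$
By Lemma 2(i), $B$ is negative somewhere in $(0,\theta)$. So it has two roots in $[0,\theta)$ and one in $(-\infty,-1]$. Hence $B>0$ on $(-1,0)$, and Lemma 2(iii) applies.

*Step 3.* By Step 2, it is enough to prove $\int_0^\theta\lambda\rho\,d\lambda<\frac r2$. If $r=\rho(0)$, this follows from Step 1. Otherwise $x/q<\varepsilon/z$, which rearranges to $q<x(x+p\theta)$. Thus $r=x/q>1/b(0)$. Integrating (13) by parts over $(0,\theta)$ gives
$$b(0)\int_0^\theta\lambda\rho\,d\lambda\le\int_0^\theta\lambda(b+\lambda)\rho\,d\lambda=\frac{\theta^2}2+z\int_0^\theta(\rho-\rho(0))\,d\lambda<\frac12,$$
as required. ∎

Denote the parameters of our maximizer by $(p_0,\theta_0)$. Keep $a$ fixed and maximize $T$ over real $(p,\theta)\in[0,p_0]\times[0,\theta_0]$. On this rectangle, $y<0$. Suppose that the maximum is attained at a point with $p\theta>0$.

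- If $\theta<\theta_0$, or if $(p,\theta)=(p_0,\theta_0)$, the point is a local maximum in $\theta$. By Lemma 4, lowering $p$ increases $T$.
- If $\theta=\theta_0$ and $p<p_0$, note that $\partial_p\ln m=\frac{1+\theta}\lambda+\ln\frac{\theta-\lambda}{1+\lambda}$ is strictly decreasing in $\lambda$. So $\mathbb E[\boldsymbol\Lambda]$ is strictly decreasing in $p$ and exceeds $x-1$. By (11) and (7), lowering $\theta$ increases $T$.

Both cases are contradictory. The maximum therefore has $p\theta=0$ and equals $P_-(q,x)$ for some $q\le a$. Since $x>1$, (6) gives (10).

### B. The case $\theta=1$

Now $p$ and $q$ are positive multiples of $\frac12$. Put $d=p-q$ and $T(x)=\Pr(\boldsymbol g_p-\boldsymbol g_q-d>x)$. The next lemma reduces (10) to a single threshold of our choice.

**Lemma 5.** *If $T(x_0)\le\min\{P_+(a,x_0),P_-(a,x_0)\}$ for some $x_0>0$, then $T(x)\le P_-(a,x)$ for $0\le x\le x_0$ and $T(x)\le P_+(a,x)$ for $x\ge x_0$.*

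*Proof.* See Appendix A. ∎

**Lemma 6.** *For real $a\ge2$, both functions $P_\pm(a,\sqrt a)$ are increasing in $a$, and*
$$P_-(a,\sqrt a)\le P_+(a,\sqrt a),\qquad P_+\big(a,\sqrt{a-2/3}\big)\le P_-\big(a,\sqrt{a-2/3}\big).$$

*Proof.* See Appendix B. ∎

We find $x_0$ in three cases.

**Case 1: $d\le-\frac32$.** We take $x=x_0=\sqrt a$. By Lemma 6, it suffices to show $T\le P_-(a,\sqrt a)$.

Consider any scales $\lambda_1>0>\lambda_2$ and any shapes with $v_1+v_2=x^2$. Then (8) gives
$$\mathcal L(\rho-\rho_2)=v_1(\rho_1-\rho_2)\Big(\frac1{\lambda-\lambda_1}-\frac1x\Big)-2\rho_2\lambda.\tag{14}$$

Suppose $y>0$, so that the cell is $(\lambda_2,0)$. By Lemma 2(i), $\rho_1-\rho_2$ and $\rho_2$ have the same sign. This sign is positive because $v_1\rho_1+v_2\rho_2>0$. Then (14) is decreasing and has pattern $(+,-)$, so $\rho>\rho_2$ on the cell. By (7),
$$\frac{\partial T}{\partial\nu_2}\Big|_{v_2\text{ fixed}}=\int_0^{\lambda_2}\lambda(\rho-\rho_2)\,d\lambda>0.\tag{15}$$

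Suppose $y<0$, so that the cell is $(0,\lambda_1)$. If $\rho_2\le0$, then $\rho_1>0$ and $R<0$ on the cell, contrary to Lemma 2(i). So $\rho_2>0$, and Lemma 2(i) applied to (14) gives $\rho_1<\rho_2$. At fixed shapes,
$$\frac{\partial T}{\partial v_2}-\frac{\partial T}{\partial v_1}=\frac{\rho_2-\rho_1}2>0.\tag{16}$$

We now deform the original configuration in two stages. First, if $y>0$, keep $\nu_1=v_1=p$ and $v_2=q$, and raise $\nu_2$ from $q$ until $y=\sqrt a+p-\sqrt{q\nu_2}$ reaches zero. This happens at some $\nu_2\le a$. Indeed, $d\le-\frac32$ implies $a\ge\frac52$ and
$$16\big[qa-(p+\sqrt a)^2\big]\ge4(a-2\sqrt a-1)^2+8\sqrt a-13>0,$$
where the last inequality is clear for $a\ge3$ and is checked directly for $a=\frac52$.

Second, keep the shapes fixed and transfer all the variance from $v_1$ to $v_2$. This lowers $y=x+\sqrt{pv_1}-\sqrt{\nu_2v_2}$, so (16) applies throughout.

By (15) and (16), $T$ increases in both stages. Its final value is $P_-(\nu_2,\sqrt{\nu_2})$ with $2\le q\le\nu_2\le a$. By Lemma 6, this is at most $P_-(a,\sqrt a)$.

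**Case 2: $d\ge-1$, $p\ge1$ and $a\ge2$.** We take $x=x_0=\sqrt{a-2/3}$, so that $y=x+d\ge x-1>0$. We show, for all real shapes meeting these conditions, that $T$ increases with $p$ at fixed $a$. Letting $p\uparrow a$ then gives $T\le P_+(a,x)$, and Lemma 6 completes the case. By (7), it is enough to prove
$$D(u):=\rho(u)-\rho(-u)>0,\qquad0<u<1.\tag{17}$$

*Step 1: convexity of the PDF.* Let $\varphi=\varphi_{p,q}$ be the PDF of $\boldsymbol g_p-\boldsymbol g_q$. For $z>0$, it is proportional to $e^{-z}\mathbb E[(z+\frac12\boldsymbol g_q)^{p-1}]$, so $\varphi''(z)>0$ for large $z$. Differentiating its Laplace transform gives the classical Whittaker-type equation
$$z\varphi''=(z-d)\varphi+(a-2)\varphi'.\tag{18}$$
For arbitrary $p,q>0$, we claim that
$$\varphi''(z)>0\quad\text{if}\quad z>\max\{0,d\}\ \text{ and }\ (z-d)^2>a-2.\tag{19}$$
Otherwise, let $z$ be the largest zero of $\varphi''$, which lies in this range. Then $\varphi'(z)<0$, so (18) forces $a>2$. Differentiating (18) gives $z\varphi'''=\big(1-\frac{(z-d)^2}{a-2}\big)\varphi<0$. This contradicts $\varphi''>0$ to the right of $z$.

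*Step 2: $D(1)>0$.* Let $\psi=\varphi_{p+1,q+1}$. At the point $y$ we have $f=\psi-\psi''$ and $h(\pm1)=\psi\mp\psi'$. Hence $D(1)=2\psi''(y)$.

Suppose $\psi''(y)\le0$. Let $z\ge y$ be the largest zero of $\psi''$, and put $\zeta=z-d\ge x$. Equation (18) for $\psi$ and its first two derivatives give, at $z$,
$$a\psi'=-\zeta\psi,\qquad az\psi'''=(a-\zeta^2)\psi,\qquad z\psi''''=2\psi'+(a-2)\psi'''.$$
On $(0,\infty)$, the function $\psi+2\psi'+\psi''$ equals $\varphi_{p-1,q+1}$ if $p>1$ and vanishes if $p=1$. By (19), its second derivative at $z$ is nonnegative. That is, $2\psi'''+\psi''''\ge0$ at $z$, or equivalently
$$(2z+a-2)(a-\zeta^2)\ge2\zeta z.$$
Since $a-\zeta^2\le\frac23$, $\zeta\ge x$ and $z\ge x-1$, this yields $a-2\ge3(x-1)(x-\frac23)$. With $a=x^2+\frac23$, we get $2x^2-5x+\frac{10}3\le0$. This is impossible, because the discriminant is negative.

*Step 3: a bound for negative arguments.* Let $\mathcal A=(1-\lambda^2)\mathcal L$. Then
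$$\mathcal Aw=(1-\lambda^2)(\lambda^2w)'-(a\lambda+y-x\lambda^2)w,\qquad\mathcal A\rho=(\lambda^2-x\lambda)f-y\rho(0).\tag{20}$$
By (19), $\rho(-u)=-\mathbb E[\varphi'(y+u\boldsymbol g_1)]$ is strictly decreasing in $u\ge0$. Put $\beta=\rho(0)-\rho(-1)>0$ and $w=\rho-\rho(0)+\beta\lambda^2$.

Then $\mathcal Aw$ is a polynomial with leading terms $-4\beta\lambda^5+\beta x\lambda^4$. It vanishes at $0$ and $-1$, because $w$ does. So $\mathcal Aw=\lambda(1+\lambda)C(\lambda)$, where the cubic $C$ has leading coefficient $-4\beta$ and root sum $1+\frac x4>0$. Also $C(0)=-y\varphi''(y)<0$.

The number of negative roots of $C$ is therefore odd and is not three, so it is one. By Lemma 2(i), this root lies in the cell $(-1,0)$. Thus $\mathcal Lw$ has pattern $(-,+)$ there, and $w<0$. In other words,
$$\rho(0)-\rho(-u)>\beta u^2,\qquad0<u<1.\tag{21}$$

*Step 4.* Combining (20) at $\lambda=u$ and $\lambda=-u$ gives $\mathcal AD=2N$, where
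$$N(u)=u^2\big(f-x\rho(-u)\big)-y\big(\rho(0)-\rho(-u)\big).$$
At $u=1$, this reads $N(1)=-pD(1)<0$. By (21) and $\rho(-u)>\rho(-1)$, we have $N(u)<u^2N(1)<0$ on $(0,1)$. Lemma 2(iii) now gives (17).

**Case 3: the four remaining pairs.** For $p=\frac12$ and $y,u\ge0$, we have $\Pr(\boldsymbol g_{1/2}>y+u)\le e^{-u}\Pr(\boldsymbol g_{1/2}>y)$. Hence $T\le2^{-q}\operatorname{erfc}\sqrt y$, which gives the first two rows below. The third row is an exponential tail and the fourth is a beta probability.

| $(p,q)$ | $x_0$ | $T(x_0)$ is at most | $P_+(a,x_0)$ | $P_-(a,x_0)$ |
|---|---|---|---|---|
| $(\frac12,\frac12)$ | $0.8$ | $2^{-1/2}\operatorname{erfc}\sqrt{0.8}\approx0.146$ | $0.165$ | $0.181$ |
| $(\frac12,1)$ | $1$ | $\frac12\operatorname{erfc}\sqrt{0.5}\approx0.159$ | $0.172$ | $0.199$ |
| $(1,\frac12)$ | $1$ | $2^{-1/2}e^{-3/2}\approx0.158$ | $0.172$ | $0.199$ |
| $(\frac12,\frac32)$ | $1$ | $\frac12-\frac1\pi\approx0.182$ | $0.199$ | $0.264$ |

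Lemma 5 thus applies to every pair $(p,q)$. This proves (10) and Proposition 2.

## VII. Proof of Proposition 3

Let $a=\frac n2$, and let $f_\pm$ be the PDF of $\boldsymbol g_a$ at $a\pm x$. The derivative of $P_+-P_-$ in $x$ is $f_--f_+$, which is negative for $x>a$. For $0<x<a$,
$$\ln\frac{f_-}{f_+}=2x-2(a-1)\operatorname{artanh}\frac xa.\tag{22}$$
This is positive near zero and changes sign at most once. So $P_+-P_-$ first increases and then decreases to zero. It has at most one positive root, at which it passes from negative to positive.

For $n\ge4$, Lemma 6 gives the existence of $t_n$ and the bounds (5). It also gives $1-F_n(n+t_n)\ge P_+(2,\sqrt2)>0.145$. The other cases are direct.

- For $n=3$, the table shows $t_3>2$. Also, $F_3(3-\sqrt6)\approx0.092$ and $1-F_3(3+\sqrt6)\approx0.1417$, so $t_3<\sqrt6$.
- For $n=2$, we have $t_2=2\operatorname{arcosh}\frac e2\approx1.648$, where the tail is about $0.161$.
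- For $n=1$, $F_1(\frac13)\approx0.436$ exceeds $1-F_1(\frac53)\approx0.197$. Hence $\frac23<t_1<1$, and the tail at $t_1$ exceeds $1-F_1(2)\approx0.157$.

In all cases $t_n>\frac23$ and $1-F_n(n+t_n)>0.14$. Formula (4) now follows from (3) and (6).

Finally, the median of $\chi_k^2$ is $k-\frac23+o(1)$ [11]. So for fixed $t<\frac23$, the numbers $F_k(k-t)$ eventually exceed $\frac12$, while they converge to $\frac12$. Their maximum is therefore attained, and only at finitely many $k$. This proves the last assertion.

## VIII. Concluding Remarks

Given only the rank and the operator norm, the worst tail of a Gaussian quadratic chaos is always a tail of a single chi-squared variable. The extremal matrix jumps from $-I_n$ to $I_n$ without passing through intermediate signatures. For the two-sided probability $\Pr(|\boldsymbol\Delta|>t)$ and $t\ge\frac23$, our results show that $I_n$ is extremal among positive-semidefinite matrices: Lemma 3 and its proof apply equally to $[-1,0]^n$, where Subsection VI-A excludes a second scale, and (6) then selects the full rank. We have not determined the two-sided worst case for indefinite matrices.

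## Appendix A: Proof of Lemma 5

Put $\Psi(x)=T(x)-P_-(a,x)$ for all real $x$.

*Step 1: $\Psi(0)<0$.* If $a\le\frac32$, then $T(0)$ is one of $\frac12$, $(2e)^{-1/2}$ and $1-(2e)^{-1/2}$. All three are below $0.58$, whereas $P_-(a,0)>0.6$.

For $a\ge2$, let $\omega=s-\arctan s$. Fourier inversion gives
$$T(0)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(\omega d)}{s(1+s^2)^{a/2}}\,\mathrm ds,\qquad\frac{\partial T(0)}{\partial d}=-\frac1\pi\int_0^\infty W\cos(\omega d)\,\mathrm d\omega,$$
where
$$W=(1+s^2)^{1-a/2}V,\qquad V=\frac\omega{s^3}=\int_0^1\frac{u^2\,\mathrm du}{1+u^2s^2}.$$
We show that $W$ is decreasing and strictly convex in $\omega$. The first factor has $\omega$-derivative $-(a-2)(1+s^2)^{1-a/2}/s$, so it is non-increasing and convex. For the second factor,
$$-\frac{\mathrm dV}{\mathrm d\omega}=\frac{2(1+s^2)}s\int_0^1\frac{u^4\,\mathrm du}{(1+u^2s^2)^2}.$$
For each $u$, the derivative of $\ln\frac{1+s^2}{s(1+u^2s^2)^2}$ in $s$ is less than $\frac s{1+s^2}(1-4u^2)$. The weight $u^4/(1+u^2s^2)^2$ increases with $u$, and $\int_0^1(1-4u^2)\,\mathrm du<0$. By Chebyshev's integral inequality, $-\mathrm dV/\mathrm d\omega$ is strictly decreasing.

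Hence $W$ is decreasing, strictly convex and integrable. By Pólya's criterion, its cosine transform is positive. So $T(0)$ is strictly decreasing in $d\in[-a,a]$, and $\Psi(0)<0$.

*Step 2: the shape of $\Psi$.* Let $\phi$, $\phi_-$ and $k$ be the PDFs of $\boldsymbol g_p-\boldsymbol g_q-d$, of $a-\boldsymbol g_a$ and of $\boldsymbol g_{p+1}-\boldsymbol g_q-d$. The transform $M$ of $\phi$ satisfies $(1+s)M'-asM=2ps^2M/(1-s)$. Therefore $((a-x)\phi)'+x\phi=2pk''$ for $x\ne-d$. The left side vanishes when $\phi$ is replaced by $\phi_-$, so
$$(a-x)\,\phi_-\cdot(\phi/\phi_-)'=2pk'',\qquad x<a,\ x\ne-d.$$

Kwaśnicki [12, Corollary 1.2] proved the following. If an infinitely divisible PDF has a Lévy density $\ell$ such that $x\ell(x)$ and $x\ell(-x)$ are completely monotone on $(0,\infty)$, then the $j$th derivative of its convolution with any Gaussian kernel has exactly $j$ sign changes. This applies to $k$. Letting the Gaussian variance tend to zero shows that the pattern of $k''$ is contained in $(+,-,+)$.

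The ratio $\phi/\phi_-$ is continuous on $(-\infty,a)$ with values in $(0,\infty]$. It therefore rises, falls and rises, with some of these stretches possibly empty. Also, $\phi>0=\phi_-$ beyond $a$. So the pattern of $\phi-\phi_-$ is contained in $(-,+,-,+)$.

Consequently, $\Psi$ rises, falls, rises and falls on four consecutive intervals. Since $\Psi(\pm\infty)=0$, it is nonnegative on the first interval and positive on the last. Together with $\Psi(0)<0$, this gives, for $x_0>0$,
$$\Psi(x_0)\le0\ \Rightarrow\ \Psi\le0\text{ on }[0,x_0],\qquad\Psi(-x_0)\ge0\ \Rightarrow\ \Psi\ge0\text{ on }(-\infty,-x_0].$$
The first implication is the first claim of the lemma. When $p$ and $q$ are interchanged, $\Psi(-x)$ becomes $P_+(a,x)-T(x)$. So the second implication gives the second claim.

## Appendix B: Proof of Lemma 6

Let $c\in\{0,\frac23\}$, $x=\sqrt{a-c}>1$ and $\tau=x/a$. By the Central Limit Theorem, $P_+(a,x)$ and $P_-(a,x)$ have the same limit as $a\to\infty$. We compare their total derivatives in $a$.

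We have $\operatorname{artanh}\tau\le\tau+\frac{\tau^3}{3(1-\tau^2)}$ and $\frac{\tau^2}{1-\tau^2}\le\frac1{a-1}$. So (22) gives
$$f_-\ge e^{4\tau/3}f_+.\tag{23}$$

Apply Lemma 1 with the single scale $\pm1$, and put $u_\pm(\lambda)=a\rho(\pm\lambda)/f_\pm-x$ on $(0,1)$. Then
$$\frac{d}{da}P_\pm(a,x)=\frac{f_\pm}a\Big(I_\pm-\frac c{2x}\Big),\qquad I_\pm=\int_0^1\lambda u_\pm\,d\lambda,$$
and $u_\pm$ solves
$$\Big(\frac a{1-\lambda}\pm x\Big)w-(\lambda^2w)'=k\tag{24}$$
with $k(\lambda)=2x\lambda\pm c$. For any polynomial $k$, the solution of (24) that is bounded near $1$ is
$$(K_\pm k)(\lambda)=\frac1{\lambda^2}\int_\lambda^1\frac{m_\pm(\mu)}{m_\pm(\lambda)}k(\mu)\,d\mu,\qquad m_\pm(\lambda)=e^{(a\pm x)/\lambda}\Big(\frac1\lambda-1\Big)^a.$$
For $\lambda<\mu$, we have $0<\frac{m_+(\mu)}{m_+(\lambda)}<\frac{m_-(\mu)}{m_-(\lambda)}<1$.

*The case $c=0$.* Here $0<I_+<I_-$. By (23), both tails increase with $a$, and $P_-$ increases faster. Since their limits agree, $P_-\le P_+$.

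*The case $c=\frac23$.* Multiply (24) by $\lambda(1-\lambda)$ and integrate:
$$\int_0^1\lambda\,(K_\pm k)\,\big[a\pm x(1-\lambda)+\lambda(1-2\lambda)\big]\,d\lambda=\int_0^1\lambda(1-\lambda)k\,d\lambda.$$
As $x>1$, the bracket is at most $a+x$ for the upper sign, and it lies in $[a-x,a]$ for the lower sign. Taking $k=2x\lambda$ and $k=c$ separately gives
$$I_+\ge\frac{x+c}{6(a+x)},\qquad I_-\le\frac x{6(a-x)}-\frac c{6a}.$$
Write $\frac d{da}P_\pm=-\frac{f_\pm H_\pm}{6ax}$, where $H_\pm=2-6xI_\pm$. Then
$$H_+\le1+\frac{x+2}{3(a+x)}\le1+\frac{2\tau}3\le e^{2\tau/3},$$
where the middle inequality is equivalent to $ax\ge\frac43$. Similarly,
$$H_-\ge1+\frac{2\tau}3-\frac{x-\frac23}{a-x}\ge1-\frac{8\tau}{15}\ge e^{-2\tau/3}.$$
Here the middle inequality is equivalent to $(3x+2)(x-\frac53)^2+\frac x3+\frac{10}9\ge0$. The last inequality holds on $0\le\tau\le\frac35$ by convexity, since it holds at both ends, and $a\ge2$ implies $\tau\le3^{-1/2}<\frac35$.

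By (23), $f_+H_+\le f_-H_-$. So $P_+-P_-$ is non-decreasing in $a$ with limit zero, and $P_+\le P_-$.
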